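# The Inertial Subgradient Projection Algorithm for Pseudomonotone Equilibrium Problems That May Have No Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We remove the solvability assumption from the convergence theorem of Van Thang (2023) for an inertial subgradient projection algorithm in a real Hilbert space. Suppose that the bifunction is pseudomonotone, sequentially weakly upper semicontinuous in its first variable and convex in its second, with a Hausdorff-Lipschitz diagonal subdifferential. If a solution exists, the iterates converge weakly to one. If none exists, a given ball contains only $O(N/\log N)$ of any $N$ consecutive iterates. On a boundedly compact feasible set, and with one safeguard in the algorithm, Hausdorff continuity replaces the Lipschitz and weak semicontinuity conditions. The iterates then converge in norm to a solution or, if there is none, tend to infinity. In finite dimensions, under a growth condition that every monotone problem satisfies, all limiting directions of escape solve the dual problem at infinity. An example in $\ell^2$ shows that weak semicontinuity cannot be omitted from the first result, nor compactness from the second.

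**Keywords:** *equilibrium problem, pseudomonotone, subgradient projection, inertial technique, empty solution set, recession direction*

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Throughout, $f:H\times H\to\mathbb R$ satisfies $f(x,x)=0$, and $f(x,\cdot)$ is convex and subdifferentiable on $H$, for every $x\in H$. We study the equilibrium problem (Blum & Oettli, 1994)

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C. \tag{EP}$$

Its solution set is written $Sol$. Convex minimization, variational inequalities and many Nash games have this form.

Most projection methods for (EP) descend from the extragradient method of Korpelevich (1977). Van Thang (2023) combined a projection and contraction step (He, 1997; Cai et al., 2014) with inertia and a self-adaptive stepsize. Theorem 5 of that paper gives weak convergence when $f$ is pseudomonotone, $f(\cdot,y)$ is sequentially weakly upper semicontinuous, the diagonal subdifferential is Hausdorff-Lipschitz, and $Sol\ne\emptyset$. Other works weaken the monotonicity and continuity requirements for solvable problems (Dinh & Kim, 2016; Deng et al., 2020; Dinh et al., 2026). On an unbounded set, however, solvability is often unknown in advance, and these convergence theorems do not describe a run on an unsolvable problem.

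Two kinds of results address that situation.

The first concerns nonexpansive maps. Orbits of an averaged map without fixed points tend to infinity (Baillon et al., 1978). In finite dimensions, an unbounded orbit of any nonexpansive map does the same (Całka, 1984), but this fails in $\ell^2$ (Edelstein, 1964). Directions of escape were studied by Pazy (1971), Bauschke et al. (2015) and Ryu (2018), the last of whom showed that they need not converge. These arguments rely on nonexpansiveness, which projection methods for pseudomonotone problems lack.

The second kind changes the method. Solodov and Svaiter (2000), for monotone inclusions, and Wang et al. (2003), for pseudomonotone variational inequalities, project the starting point onto outer approximations of the solution set. The distance from the starting point then increases by construction, and it tends to infinity when there is no solution. The latter paper is the closest earlier work that we know.

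Our aim is to determine what the algorithm of Van Thang (2023) itself does when solvability is not assumed. We prove three results.

- Under the other assumptions of that paper, either the problem is solvable and the iterates converge weakly, or it is unsolvable and each ball contains $O(N/\log N)$ of any $N$ consecutive iterates (Theorem 13). This contains Theorem 5 of Van Thang (2023).
- If $C$ is boundedly compact and a safeguard is added, Hausdorff continuity suffices. The iterates converge to a solution or tend to infinity (Theorem 14). For solvable variational inequalities, such continuity was already known to suffice for linesearch methods (Solodov & Svaiter, 1999). The main new point is the unsolvable case.
- If $H$ is finite-dimensional and a one-sided growth condition also holds, every limiting direction $d$ of an escaping run satisfies $f(y,y+td)\le0$ for all $y\in C$ and $t\ge0$ (Theorem 15).

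The usual proofs measure distances to a solution. We instead use Ky Fan's lemma to obtain, for each finite block of iterations, a reference point located at the same scale as the block. We then compare reference points across blocks.

Section 2 collects the tools. Section 3 contains the algorithm and the three theorems, and Section 4 gives two examples.

## 2. Preliminaries

We write $\Pi_C$ for the metric projection onto $C$, $\rho$ for the Hausdorff distance, and $B(0,R)$ for the closed ball of radius $R$ about the origin. The diagonal subdifferential is

$$T(x)=\{u\in H:\ \langle u,z-x\rangle\le f(x,z)\ \ \forall z\in H\}.$$

The function $f(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. So $T(x)$ is nonempty, closed, convex and bounded.

**Definition 1.** The bifunction $f$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* on $C$ if, for $x,y\in C$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$.

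**Definition 2.** The set $C$ is *boundedly compact* if its intersection with each closed ball is compact. It is *asymptotically compact* if $\{p^i/\|p^i\|\}$ has a norm-convergent subsequence whenever $p^i\in C$ and $\|p^i\|\to\infty$.

The first property implies the second, because $y+(p^i-y)/\|p^i-y\|\in C$ for $y\in C$ and large $i$. Both hold in finite dimensions.

**Lemma 3** (Bauschke & Combettes, 2011). *For $x\in H$ and $z\in C$,*

$$\langle x-\Pi_Cx,\,z-\Pi_Cx\rangle\le0,\qquad \|\Pi_Cx-z\|^2\le\|x-z\|^2-\|x-\Pi_Cx\|^2 .$$

**Lemma 4** (Opial's lemma; Bauschke & Combettes, 2011, Lemma 2.39). *Let $S\subset H$ be nonempty. If $\lim_n\|x^n-p\|$ exists for every $p\in S$ and all weak sequential cluster points of $\{x^n\}$ lie in $S$, then $\{x^n\}$ converges weakly to a point of $S$.*

The next lemma is a standard consequence of Ky Fan's lemma; compare Bianchi and Schaible (1996).

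**Lemma 5.** *Let $f$ be pseudomonotone on $C$, and let $W\subset C$ be nonempty, bounded, closed and convex. Then some $p\in W$ satisfies $f(y,p)\le0$ for all $y\in W$.*

*Proof.* The sets $W_y=\{z\in W:f(y,z)\le0\}$, $y\in W$, are weakly compact. Let $z=\sum_i t_iy_i$ be a convex combination of points of $W$. Since $0=f(z,z)\le\sum_i t_if(z,y_i)$, some $f(z,y_i)$ is nonnegative, and then $z\in W_{y_i}$. By Fan (1961, Lemma 1), compact sets with this covering property have a common point. ∎

We also use a cone from the existence theory of noncoercive problems (see Flores-Bazán, 2000):

$$D=\{d\in H:\ y+td\in C\ \text{ and }\ f(y,y+td)\le0\quad\forall y\in C,\ t\ge0\}.$$

It is a closed convex cone. Its nonzero elements can be regarded as solutions at infinity of the dual problem, which asks for $p\in C$ with $f(y,p)\le0$ for all $y\in C$. Note that

$$\langle u,d\rangle\le f(y,y+d)\le0\qquad\forall y\in C,\ u\in T(y),\ d\in D. \tag{1}$$

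**Lemma 6.** *Let $p^i\in C$, $M_i\to\infty$ and $p^i/M_i\to d$. Suppose that, for each $y\in C$, $f(y,p^i)\le0$ for all large $i$. Then $d\in D$.*

*Proof.* Fix $y\in C$ and $t\ge0$. For large $i$, the closed convex set $\{z\in C:f(y,z)\le0\}$ contains $y$ and $p^i$, hence also $y+(t/M_i)(p^i-y)$. These points converge to $y+td$. ∎

## 3. Inertial subgradient projection algorithm without solvability

Each theorem will specify which of the following conditions it uses.

**(A1)** $f$ is pseudomonotone on $C$.

**(A2)** There is $L>0$ such that $\rho(T(x),T(y))\le L\|x-y\|$ for all $x\in H$, $y\in C$.

**(A3)** For each $y\in C$, $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.

**(A4)** For each $y\in C$, $\rho(T(x),T(y))\to0$ as $x\to y$ in $H$.

**(A5)** For some $z_0\in C$, $\ \sup_{u\in T(y)}\max\{0,\langle u,z_0-y\rangle\}=o(\|y\|^2)$ as $\|y\|\to\infty$ in $C$.

Van Thang (2023) assumes (A1)–(A3), with (A1) and (A3) on all of $H$, together with $Sol\neq\emptyset$. Condition (A4) is weaker than (A2). Condition (A5) holds if the subgradients grow sublinearly. It also holds if $f$ is monotone, since for a fixed $u_0\in T(z_0)$,

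$$\langle u,z_0-y\rangle\le f(y,z_0)\le-f(z_0,y)\le\|u_0\|\,\|y-z_0\|.$$

**Algorithm 1.** *Take $x^0,x^1\in C$, $\xi_1>0$, $L^*\ge0$, $\alpha\in[0,1)$ and $0<\nu<\bar\nu<1$. Take a sequence $\{\gamma_n\}$ in a compact subinterval of $(0,2)$ and nonnegative summable sequences $\{\theta_n\}$, $\{\mu_n\}$. Start with $n=1$.*

*Step 1.* Pick $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x^n-x^{n-1}\|^2\le\mu_n$, and put
$$w^n=x^n+\alpha_n(x^n-x^{n-1}).$$

*Step 2.* Pick $U^n\in T(w^n)$ and put $y^n=\Pi_C(w^n-\xi_nU^n)$. Pick $V^n\in T(y^n)$ with
$$\|U^n-V^n\|\le \operatorname{dist}(U^n,T(y^n))+L^*\|w^n-y^n\|. \tag{2}$$

*Step 3.* Put $\Xi^n=w^n-y^n-\xi_n(U^n-V^n)$. Call the iteration *serious* if
$$\xi_n\|U^n-V^n\|\le\bar\nu\|w^n-y^n\|, \tag{3}$$
and *null* otherwise. Put $\tau_n=\gamma_n\langle w^n-y^n,\Xi^n\rangle/\|\Xi^n\|^2$ if it is serious and $\Xi^n\ne0$, and $\tau_n=0$ in all other cases.

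*Step 4.* Compute
$$x^{n+1}=\Pi_C(w^n-\tau_n\xi_nV^n),\qquad \xi_{n+1}=\min\Big\{\frac{\nu\|w^n-y^n\|}{\|U^n-V^n\|},\ \xi_n+\theta_n\Big\},$$
where the fraction is read as $+\infty$ if $U^n=V^n$. Increase $n$ by one and go to Step 1.

**Remark 7.** This is the algorithm of Van Thang (2023) with the safeguard (3) added. The subgradient chosen there satisfies (2). Formula (7) there prints $x^n$ in the numerator of the stepsize, while its proof uses $w^n$; we follow the proof. Stepsize rules of this type appear in Liu and Yang (2020), and the rule for $\alpha_n$ goes back to Alvarez and Attouch (2001) and Maingé (2008).

**Remark 8.** The proof of Lemma 9 does not involve $\tau_n$. Under (A2), therefore, (3) holds for all large $n$ in the original algorithm too, and a tail of any infinite run of it is a run of Algorithm 1. So whenever (A2) holds, all our results apply to the original algorithm without the safeguard.

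We use the notation

$$r_n=\begin{cases}\|w^n-y^n\|&\text{if $n$ is serious},\\0&\text{if $n$ is null},\end{cases}\qquad \varepsilon_n=\frac{\|w^n-y^n\|}{\xi_n}+\|U^n-V^n\|,$$

$$\lambda_n=\tau_n\xi_n,\qquad K_m=\frac{\big(2\sum_{k\ge m}\mu_k\big)^{1/2}}{1-\alpha},\qquad K=K_1,\qquad M_n=\max_{1\le k\le n}\|x^k\| .$$

Step 1 gives $\|w^n-x^n\|\le\sqrt{\mu_n}\le K$.

**Lemma 9.** *The stepsizes are positive and converge to some $\xi\ge0$. If $\xi>0$, all iterations from some index on are serious. Condition (A2) implies $\xi>0$.*

*Proof.* If $w^n=y^n$, then (2) gives $U^n=V^n$. Hence $\xi_n>0$ for all $n$. The sequence $\xi_n+\sum_{k\ge n}\theta_k$ is nonincreasing, so $\{\xi_n\}$ converges.

Step 4 gives $\xi_n\|U^n-V^n\|\le\nu(\xi_n/\xi_{n+1})\|w^n-y^n\|$. If $\xi>0$, this implies (3) for large $n$. Under (A2), inequality (2) gives $\|U^n-V^n\|\le(L+L^*)\|w^n-y^n\|$, so $\xi_n\ge\min\{\xi_1,\nu/(L+L^*)\}$ by induction. ∎

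Part (a) of the next lemma is the usual projection and contraction estimate (He, 1997; Cai et al., 2014), written for an arbitrary feasible point.

**Lemma 10.** *There are constants $c\in(0,1)$, $\Lambda>0$ and $\beta\geq1$ such that, for all $n\ge1$ and $z\in C$:*

*(a) $0\le\lambda_n\le\Lambda$ and $\|x^{n+1}-z\|^2\le\|w^n-z\|^2-c\,r_n^2+2\lambda_n\langle V^n,z-y^n\rangle$;*

*(b) $\|x^{n+1}-x^n\|\le2r_n+\sqrt{\mu_n}$, and $\|y^n\|\le\beta\max\{1,\|x^n\|,\|x^{n+1}\|\}$ if $n$ is serious;*

*(c) $f(y^n,z)\ge\langle V^n,z-y^n\rangle\ge-\varepsilon_n\|z-y^n\|$.*

*Proof.* We drop the index $n$ and write $x^+=x^{n+1}$. Lemma 3 gives

$$\langle w-y-\xi_nU,\ z-y\rangle\le0\qquad\forall z\in C, \tag{4}$$

and (c) follows.

If $r=0$, then $\tau=0$ and $x^+=\Pi_Cw$, so (a) and (b) are immediate. Let $r>0$. By (3),

$$\langle w-y,\Xi\rangle\ge(1-\bar\nu)r^2,\qquad(1-\bar\nu)r\le\|\Xi\|\le(1+\bar\nu)r .$$

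Hence $0<\tau\le2/(1-\bar\nu)$, and $\{\lambda_n\}$ is bounded. Taking $z=x^+$ in (4) gives $\xi_n\langle V,y-x^+\rangle\le\langle\Xi,y-x^+\rangle$. Together with Lemma 3, this yields

$$\begin{aligned}\|x^+-z\|^2&\le\|w-z\|^2-\|w-x^+\|^2+2\lambda\langle V,z-x^+\rangle\\ &\le\|w-z\|^2+2\lambda\langle V,z-y\rangle-\|w-x^+\|^2+2\tau\langle\Xi,w-x^+\rangle-2\tau\langle\Xi,w-y\rangle\\ &\le\|w-z\|^2+2\lambda\langle V,z-y\rangle-\gamma(2-\gamma)\frac{\langle w-y,\Xi\rangle^2}{\|\Xi\|^2}.\end{aligned}$$

So (a) holds with $c=\big(\frac{1-\bar\nu}{1+\bar\nu}\big)^2\inf_n\gamma_n(2-\gamma_n)$.

Taking $z=y$ in (a) gives $\|x^+-y\|\le\sqrt{1-c}\,r$. Therefore

$$(1-\sqrt{1-c}\,)\,r\le\|x^+-w\|\le2r .$$

The right inequality gives the first claim of (b). The left one, with $\|y\|\le\|w\|+r$ and $\|w-x\|\le K$, gives the second. ∎

Call $z\in C$ *admissible on* $[m,n)$ if $\langle V^k,z-y^k\rangle\le0$ for every serious $k$ with $m\le k<n$. By Lemma 10(c), it suffices that $f(y^k,z)\le0$ for those $k$. By (1), adding an element of $D$ preserves admissibility.

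**Lemma 11.** *Let $1\le m\le n$.*

*(a) If $z$ is admissible on $[m,n)$, then*
$$\|x^n-z\|^2+c\sum_{k=m}^{n-1}r_k^2\le\big(\|x^m-z\|+K_m\big)^2 .$$
*In particular, if $z$ is admissible on $[1,\infty)$, then $\sum_k r_k^2<\infty$ and $\lim_n\|x^n-z\|$ exists and is finite.*

*(b) For every $d\in D$, $\ \langle x^n-x^m,d\rangle\ge-K\|d\|$.*

*Proof.* (a) Put $\varphi_k=\|x^k-z\|^2$, and define

$$\sigma_m=2\sqrt{\mu_m\varphi_m}+2\mu_m,\qquad\sigma_k=\alpha\sigma_{k-1}+2\mu_k\quad(k>m).$$

We have $\|w^m-z\|^2\le\varphi_m+\sigma_m$. For $k>m$,

$$\|w^k-z\|^2=\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+\alpha_k(1+\alpha_k)\|x^k-x^{k-1}\|^2\le\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+2\mu_k .$$

Lemma 10(a) and induction give $\varphi_{k+1}-\varphi_k\le\sigma_k-cr_k^2$ for $m\le k<n$. Summing proves the inequality, because

$$\sum_{k\ge m}\sigma_k\le\frac{2\sqrt{\mu_m\varphi_m}+2\sum_{k\ge m}\mu_k}{1-\alpha}\le2K_m\sqrt{\varphi_m}+K_m^2 .$$

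The last assertion follows since $K_m\to0$.

(b) Let $\|d\|=1$. Since $x^{k+1}+d\in C$, Lemma 3 and (1) give $\langle x^{k+1}-w^k,d\rangle\ge-\lambda_k\langle V^k,d\rangle\ge0$. Thus $\Delta_k=\langle x^{k+1}-x^k,d\rangle$ satisfies $\Delta_m\ge-\sqrt{\mu_m}$ and $\Delta_k\ge\alpha_k\Delta_{k-1}$. Hence $\Delta_k\ge-\alpha^{k-m}\sqrt{\mu_m}$ for $k\ge m$, and we sum over $k$. ∎

The next lemma excludes returns from far away. It uses no continuity of $T$.

**Lemma 12.** *Let (A1) hold, let $C$ be asymptotically compact, and let $\{x^n\}$ be unbounded. Then $D\ne\{0\}$,*

$$\liminf_{n\to\infty}\frac{\|x^n\|}{M_n}\ge\frac1{2\beta},\qquad\text{and}\qquad\sum_{k<n}r_k^2=O(M_n^2).$$

*In particular $\|x^n\|\to\infty$.*

*Proof.* Write $M=M_n$, which tends to infinity. For large $n$, Lemma 5 with $W=C\cap B(0,\beta M)$ gives $p^n\in W$ such that $f(y,p^n)\le0$ on $W$. By Lemma 10(b), $p^n$ is admissible on $[1,n)$. Lemma 11(a) then gives the bound on $\sum_{k<n}r_k^2$.

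By asymptotic compactness, every subsequence of $\{p^n/M_n\}$ has a convergent subsequence. Its limit lies in $D$ by Lemma 6. Hence $d^n=\Pi_Dp^n$ satisfies $\|p^n-d^n\|=o(M)$ and $\|d^n\|\le\beta M$.

Choose $k\le n$ with $\|x^k\|=M$. Lemma 11(a) gives $\|x^k-p^n\|\le\|p^n\|+\|x^1\|+K$. Squaring, we obtain $\langle x^k,p^n\rangle\ge M^2/2-O(M)$. By Lemma 11(b),

$$\beta M\|x^n\|\ge\langle x^n,d^n\rangle\ge\langle x^k,d^n\rangle-K\beta M\ge\tfrac12M^2-o(M^2).$$

This proves the lower limit, and shows that $d^n\neq0$ for large $n$. ∎

We can now state the main result.

**Theorem 13.** *Let (A1)–(A3) hold, and let $\{x^n\}$ be generated by Algorithm 1.*

*(a) If $Sol\ne\emptyset$, then $\{x^n\}$ converges weakly to a point of $Sol$.*

*(b) If $Sol=\emptyset$, then for each $B>0$ there is a constant $C_B$, depending on the run, such that*
$$\#\{n:\ m\le n<m+N,\ \|x^n\|\le B\}\le C_B\,\frac{N}{\log N}\qquad\forall m\ge1,\ N\ge2 .$$

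*(c) If $Sol=\emptyset$ and $C$ is asymptotically compact, then $\|x^n\|\to\infty$.*

*Consequently, (EP) is solvable if and only if the iterates lie in some ball for a set of indices of positive upper density.*

*Proof.* By Lemma 9, for all large $n$ the iteration is serious and $\varepsilon_n\le4r_n/\xi$. We first show that

$$x^{n_i}\rightharpoonup\bar x\ \text{ and }\ r_{n_i}\to0\quad\Longrightarrow\quad\bar x\in Sol. \tag{5}$$

Indeed, in this situation $y^{n_i}\rightharpoonup\bar x\in C$ and $\varepsilon_{n_i}\to0$. Lemma 10(c) and (A3) give $f(\bar x,z)\ge\limsup_if(y^{n_i},z)\ge0$ for every $z\in C$.

(a) By (A1), every $p\in Sol$ is admissible on $[1,\infty)$. The claim follows from Lemma 11(a), (5) and Lemma 4.

(b) Fix $B$. Since $Sol=\emptyset$, implication (5) yields $\delta>0$ and $n_0$ such that all iterations $n\ge n_0$ are serious, and

$$r_n\ge\delta\quad\text{whenever } n\ge n_0 \text{ and } \|x^n\|\le B .$$

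Call these indices *visits*. Call the difference between two successive visits a *gap*. We claim that there is a constant $C_0$ such that

$$\text{among any $\ell$ consecutive gaps, one is at least } \ell/C_0 . \tag{6}$$

Let $m<n$ be visits separated by $\ell$ gaps, the largest of which is $g$. Put

$$R=1+\max_{m\le k\le n}\|x^k\|,\qquad S=\sum_{k=m}^{n-1}r_k^2\ \ge\ \ell\delta^2 .$$

Apply Lemma 5 to the convex hull of $\{y^k:m\le k<n\}$. We obtain a point $p$ that is admissible on $[m,n)$, and $\|p\|\le\beta R$ by Lemma 10(b). Both $x^m$ and $x^n$ lie in $B(0,B)$, so Lemma 11(a) gives

$$cS\le(\|x^m-p\|+K)^2-\|x^n-p\|^2\le(2B+K)(2\beta R+2B+K).$$

Thus $S\le C_1R$, where $C_1$ does not depend on $m$ or $n$.

Each index in $[m,n]$ comes at most $g$ steps after a visit in $[m,n]$. Lemma 10(b) and the Cauchy–Schwarz inequality give

$$R\le1+B+\sqrt g\,\big(2\sqrt S+K\big)\le C_2\sqrt{gR},\qquad C_2=1+B+2\sqrt{C_1}+K .$$

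Hence $R\le C_2^2g$ and $\ell\delta^2\le S\le C_1C_2^2\,g$. This proves (6).

Now suppose that $N$ consecutive indices contain $J+1$ visits, with gaps $g_1,\dots,g_J$. For each $\ell\le J$, these gaps contain $\lfloor J/\ell\rfloor$ disjoint groups of $\ell$ consecutive gaps. By (6), at least $\lfloor J/\ell\rfloor$ gaps satisfy $C_0g_i\ge\ell$. Therefore

$$C_0N\ge\sum_{i=1}^JC_0g_i\ge\sum_{\ell=1}^J\#\{i:C_0g_i\ge\ell\}\ge\sum_{\ell=1}^J\Big\lfloor\frac J\ell\Big\rfloor\ge\frac J2\log(J+1).$$

So either $J\le\sqrt N$ or $J\le4C_0N/\log N$. Enlarging the constant to account for the indices below $n_0$ proves (b).

(c)By (b), the sequence is unbounded, and Lemma 12 applies. ∎

With compactness, the Lipschitz and weak semicontinuity conditions can be dropped as well.

**Theorem 14.** *Let $C$ be boundedly compact, let (A1) and (A4) hold, and let $\{x^n\}$ be generated by Algorithm 1. If $Sol\ne\emptyset$, then $\{x^n\}$ converges in norm to a point of $Sol$. If $Sol=\emptyset$, then $\|x^n\|\to\infty$.*

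*Proof.* If $Sol\neq\emptyset$, the sequence is bounded by (A1) and Lemma 11(a). If the sequence is unbounded, it tends to infinity by Lemma 12. It therefore suffices to show that a bounded sequence $\{x^n\}$ converges to a solution.

We first find a subsequence along which

$$x^n\to\bar x\in C,\qquad y^n\to\bar x,\qquad\varepsilon_n\to0. \tag{7}$$

*Case $\xi>0$.* All late iterations are serious, so $\{y^n\}$ is bounded by Lemma 10(b). Lemma 5, applied to its closed convex hull, gives a point admissible on $[1,\infty)$. Hence $r_n\to0$ and $\varepsilon_n\to0$. Any convergent subsequence of $\{x^n\}$ satisfies (7).

*Case $\xi=0$.* There are infinitely many $n$ with $\xi_{n+1}<\xi_n$. For these indices, Step 4 gives

$$\frac{\|w^n-y^n\|}{\xi_n}<\frac{\|U^n-V^n\|}{\nu}. \tag{8}$$

Select from them a subsequence with $x^n\to\bar x$. Then $w^n\to\bar x$, and $\{U^n\}$ is bounded along the subsequence by (A4). Hence $y^n=\Pi_C(w^n-\xi_nU^n)\to\bar x$. Now (2) and (A4) give $U^n-V^n\to0$, and (8) gives $\varepsilon_n\to0$.

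Along the subsequence in (7), condition (A4) provides $\bar V^n\in T(\bar x)$ with $V^n-\bar V^n\to0$. For $z\in C$, Lemma 10(c) and the boundedness of $T(\bar x)$ give

$$f(\bar x,z)\ge\langle\bar V^n,z-\bar x\rangle=\langle V^n,z-y^n\rangle+o(1)\ge o(1).$$

Thus $\bar x\in Sol$. By (A1) and Lemma 11(a), $\lim_n\|x^n-\bar x\|$ exists, and by (7) it is zero. ∎

The last theorem describes where the iterates go.

**Theorem 15.** *Let $H$ be finite-dimensional, let (A1), (A4) and (A5) hold, and let $Sol=\emptyset$. Then the sequence generated by Algorithm 1 satisfies $\|x^n\|\to\infty$ and*

$$\operatorname{dist}\big(x^n/\|x^n\|,\,D\big)\to0 .$$

*Every cluster point $d$ of $\{x^n/\|x^n\|\}$ is thus a unit vector of $D$, and it satisfies $\langle d,d'\rangle\ge0$ for all $d'\in D$. If $D$ is a ray, then $\{x^n/\|x^n\|\}$ converges.*

*Proof.* Theorem 14 gives $\|x^n\|\to\infty$, and Lemma 11(b) gives $\langle d,d'\rangle\ge0$. In view of Lemma 12, it remains to prove that $\operatorname{dist}(x^n,D)=o(M_n)$. Fix $\delta\in(0,1)$, let $n$ be large, and write $M=M_n$.

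*Division into blocks.* Let $P$ be the orthogonal projection onto $E=\operatorname{span}D$. By Lemma 12, $D\neq\{0\}$. Choose a unit vector $e$ in the relative interior of $D$, and $\kappa\in(0,1]$ such that $e+\kappa v\in D$ for all $v\in E$ with $\|v\|\le1$. Applying Lemma 11(b) to these vectors gives

$$\kappa\|P(x^{m'}-x^m)\|\le\langle x^{m'}-x^m,e\rangle+2K\qquad(1\le m\le m'). \tag{9}$$

Define $1=m_0<m_1<\dots<m_s=n$ as follows. The index $m_{j+1}$ is the first $k\in(m_j,n]$ with $\|P(x^k-x^{m_j})\|>\delta M$, or is $n$ if there is no such $k$. Summing (9) over all blocks except the last gives $(s-1)(\kappa\delta M-2K)\le2M$. Hence, for large $n$,

$$s\le1+\frac3{\kappa\delta}. \tag{10}$$

Call a serious iteration $k<n$ *long* if $r_k>\delta M$, and *short* otherwise. By Lemma 12, the number of long iterations is bounded independently of $n$. If $k$ is short and belongs to a block $[m,m')$, then for large $n$,

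$$\|P(y^k-x^m)\|\le r_k+K+\delta M\le3\delta M. \tag{11}$$

*Estimate on one block.* We claim that, for all large $n$, every block $[m,m')$ satisfies

$$\operatorname{dist}(x^{m'},D)^2\le\operatorname{dist}(x^m,D)^2+10\delta^2M^2. \tag{12}$$

Suppose not. Take a sequence of values $n\to\infty$, each with a block violating (12). We pass to further subsequences without changing notation.

Let $Y$ be the set of points $y^k$ with $k$ short and in this block. Apply Lemma 5 to the compact convex set

$$W=\operatorname{conv}\big(Y\cup(C\cap B(0,\sqrt M))\big).$$

We obtain $p\in W$ with $f(y,p)\le0$ on $W$. Write $p=t\hat y+(1-t)b$, where $t\in[0,1]$, $\hat y\in\operatorname{conv}Y$ and $\|b\|\le\sqrt M$. If $Y$ is empty, take $t=0$ and $\hat y=0$. Since $\|\hat y\|\le\beta M$, we may assume that

$$t\to\bar t,\qquad\hat y/M\to v,\qquad x^m/M\to u,\qquad x^{m'}/M\to u'.$$

Then $p/M\to\bar tv$, and $\bar tv\in D$ by Lemma 6. Define points $a\in D$ and $p'\in p+D$ as follows.

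- If $\bar t=0$, put $a=\Pi_Du$ and $p'=p+Ma$.
- If $\bar t>0$, then $v\in D$. Put $a=v$ and $p'=p+M(1-\bar t)v$.

In both cases $p'/M\to a$, and

$$\|u-a\|^2\le\operatorname{dist}(u,D)^2+9\delta^2. \tag{13}$$

This is clear in the first case. In the second, $v\in E$ gives $\|u-v\|^2=\|u-Pu\|^2+\|P(u-v)\|^2$. The first term is at most $\operatorname{dist}(u,D)^2$, and the second is at most $9\delta^2$ by (11).

Split the block into its long iterations and the runs of iterations between them. The number of pieces is bounded independently of $n$.

On each run, $p'$ is admissible. By Lemma 11(a), the distance to $p'$ increases by at most $K$ over the run. Hence the distance to $Ma$ increases by at most $K+2\|p'-Ma\|=o(M)$.

For a long iteration $k$, use the point $z=z_0+Ma\in C$. By (A4), $T$ is bounded on bounded subsets of $C$. Together with (1), (A5) and $\|y^k\|\le\beta M$, this gives

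$$\langle V^k,z-y^k\rangle\le\langle V^k,z_0-y^k\rangle\le o(M^2),$$

uniformly in $k$. Lemma 10(a) then gives $\|x^{k+1}-z\|\le\|x^k-z\|+o(M)$. So the distance to $Ma$ again increases by at most $o(M)$.

Adding over the pieces and dividing by $M$, we get $\|u'-a\|\le\|u-a\|$. By (13),

$$\operatorname{dist}(u',D)^2\le\operatorname{dist}(u,D)^2+9\delta^2 .$$

This contradicts the failure of (12), so the claim holds.

*Conclusion.* Summing (12) over the blocks and using (10), we obtain

$$\limsup_{n\to\infty}\frac{\operatorname{dist}(x^n,D)^2}{M_n^2}\le10\delta^2+\frac{30\delta}{\kappa}.$$

Since $\kappa$ does not depend on $\delta$, letting $\delta\to0$ completes the proof. ∎

## 4. Examples

Both examples are analytical. In each, $C=H$ and $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is a monotone map multiplied by a positive function. Such a bifunction is pseudomonotone, $T(x)=\{F(x)\}$, and $Sol$ is the zero set of $F$.

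**Example 1.** Let $H=\mathbb R^3$, let $\psi:\mathbb R^3\to(0,1]$ be any continuous function, and put

$$F(x)=\psi(x)\,(-x_2,\ x_1,\ -1).$$

The map $F$ need not be monotone or locally Lipschitz, and it has no zero. Conditions (A1) and (A4) hold. So does (A5), because $\langle F(y),-y\rangle=\psi(y)y_3\le\|y\|$. The cone $D$ is the ray through $(0,0,1)$. By Theorem 15, every run of Algorithm 1 satisfies

$$\|x^n\|\to\infty,\qquad x^n/\|x^n\|\to(0,0,1).$$

**Example 2.** We construct an unsolvable problem satisfying (A1), (A2), (A4) and (A5), together with a run that lies in a fixed ball for a set of indices of positive upper density. Hence (A3) cannot be omitted from Theorem 13, and compactness cannot be omitted from Theorem 14. The construction slows down a flow of the kind introduced by Edelstein (1964).

Let $H$ be complex $\ell^2$, regarded as a real Hilbert space. For $j\ge1$ put $\omega_j=2\pi2^{-j}$, and define

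$$G(x)_j=i\omega_j(x_j-1).$$

Then $G(x)=Ax-b$, where $A$ is skew-adjoint, $\|A\|=\pi$ and $b\in H$. The map $G$ has no zero, since $(1,1,\dots)\notin\ell^2$.

The flow $\Phi_s$ of $x'=-G(x)$ consists of isometries. Its orbit $X(s)=\Phi_s(0)$ has constant speed $\|b\|$, and

$$\|X(s)-X(t)\|^2=4\sum_{j\ge1}\sin^2\frac{\pi(s-t)}{2^j}.$$

It follows that $\|X(2^k)\|=\|X(1)\|$ for all integers $k\geq0$. Also $\|X(s)-X(t)\|\ge\sqrt2$ when $|s-t|\ge1$, because then $|s-t|2^{-j}\in(\frac14,\frac12]$ for some $j$.

Define

$$\psi(x)=\min\Big\{1,\ \inf_{s\ge0}\big[e^{-s}+\max\{0,\|x-X(s)\|-\tfrac14\}\big]\Big\},\qquad F(x)=\frac{\psi(x)\,G(x)}{\max\{1,\|G(x)\|\}} .$$

The function $\psi$ is $1$-Lipschitz. It is positive, because for each $x$ the set of $s$ with $\|x-X(s)\|\le\frac12$ is bounded. Hence $F$ is bounded, $(1+\pi)$-Lipschitz, and has no zero. Moreover, for $s\geq0$,

$$\|x-X(s)\|\le\tfrac14\quad\Longrightarrow\quad e^{-s-1}\le\psi(x)\le e^{-s}\ \text{ and }\ \|G(x)\|\le g:=\|b\|+\tfrac\pi4 . \tag{14}$$

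Run Algorithm 1 with $x^0=x^1=0$, $\alpha_n=\theta_n=0$, $\gamma_n=1$ and $\xi_1=\xi\le\nu/(1+\pi)$. Then $\xi_n=\xi$ for all $n$, and all iterations are serious. Put

$$\eta_n=\frac{\xi\,\psi(x^n)}{\max\{1,\|G(x^n)\|\}},\qquad s_n=\sum_{1\le k<n}\eta_k,\qquad G_n=G(x^n).$$

Since $\Xi^n=\xi F(y^n)$ and $G(y^n)=G_n-\eta_nAG_n$, the update is

$$x^{n+1}=x^n-\frac{\eta_n\|G_n\|^2}{\|G_n\|^2+\eta_n^2\|AG_n\|^2}\,(G_n-\eta_nAG_n).$$

Both $x^{n+1}$ and $\Phi_{\eta_n}(x^n)$ equal $x^n-\eta_nG_n+O(\eta_n^2\|G_n\|)$. So there is an absolute constant $C'$ with $\|x^{n+1}-\Phi_{\eta_n}(x^n)\|\le C'\eta_n^2$ whenever $\|G_n\|\le g$.

Take in addition $\xi\le1/(4eC')$. We show by induction that $\|x^n-X(s_n)\|\le\frac14$ for all $n$. This is clear for $n=1$. If it holds up to index $n$, then (14) gives $\eta_k\le\xi e^{-s_k}\le1$ for $k\le n$. Since the flow is isometric,

$$\|x^{n+1}-X(s_{n+1})\|\le C'\sum_{k\le n}\eta_k^2\le C'\xi\sum_{k\le n}\eta_ke^{-s_k}\le C'\xi e\int_0^\infty e^{-s}\,ds\le\tfrac14 .$$

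Now (14) gives $\xi/(eg)\le e^{s_n}\eta_n\le\xi$ for all $n$. The increments $e^{s_{n+1}}-e^{s_n}$ therefore lie between two positive constants. Consequently, for large $k$, a fixed positive proportion of the indices with $s_n\le2^k$ have $s_n\in[2^k-1,2^k]$. For all of these,

$$\|x^n\|\le\tfrac14+\|X(1)\|+\|b\|,$$

as claimed.

## 5. Conclusions

Under (A1)–(A3), the inertial subgradient projection algorithm converges weakly on solvable problems. On unsolvable ones, it spends only an $O(1/\log N)$ fraction of any $N$ consecutive iterations in a given ball. On boundedly compact sets, the safeguarded algorithm needs only (A1) and (A4), and it either converges to a solution or tends to infinity. In finite dimensions and under (A5) as well, its limiting directions lie in $D$.

These results have limits. For a general feasible set in infinite dimensions, we do not know whether infinitely many returns to a ball can occur under the assumptions of Theorem 13(b). We also do not know whether (A5) can be removed from Theorem 15. Finally, the results are asymptotic and do not give a finite test for unsolvability.
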